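# The ultimate Kripke-Kleene state is EXPTIME-complete: single negations, irrelevant rules and disjunction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heyninck and Bogaerts constructed the ultimate, i.e. most precise, approximation of a non-deterministic operator, and asked for the complexity of the resulting semantics. We answer this question for the Kripke-Kleene state of finite propositional logic programs. (1) Membership and literal entailment are EXPTIME-complete, already for normal programs with a single occurrence of negation. They unconditionally require time exponential in the size of the program. (2) Membership remains EXPTIME-complete for definite programs extended with two rules $o\leftarrow\neg a$ whose heads occur nowhere else, and is polynomial with one such rule. We also determine exactly how far rules with fresh heads can sharpen the state. (3) For normal programs extended with one disjunctive fact, both problems are EXPTIME-hard for every approximation operator that is at least as precise as the standard one.

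## 1 Introduction

Approximation fixpoint theory (AFT) derives the semantics of a non-monotonic formalism from an operator on lower and upper bounds (Denecker et al. 2000). Its most basic construction is the Kripke-Kleene fixpoint, obtained by applying the operator to the trivial bounds until nothing changes. For a normal logic program and the standard operator, this takes polynomial time and yields the model of Fitting (1985). For the most precise deterministic operator (Denecker et al. 2002), polynomially many calls to an NP oracle suffice.

Non-deterministic AFT allows *sets* of bounds, and the same construction then yields a convex set of interpretations, the *Kripke-Kleene state* (Heyninck et al. 2024). Heyninck and Bogaerts (2023) found the most precise operator in this setting. They observed that it improves on the deterministic one even without disjunction: for $\{q\leftarrow\neg p;\ p\leftarrow p\}$, it detects that one of $p$ and $q$ is always derived. They left the computational complexity of their semantics as a pressing open question.

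In this paper, we show that this gain in precision makes the Kripke-Kleene state provably intractable. In Section 3, we prove that reasoning with the ultimate state is EXPTIME-complete for normal programs with one negative literal. On the programs we construct, the deterministic ultimate Kripke-Kleene fixpoint is computable in polynomial time.

In Section 4, we turn to programs shaped like the example above: a definite program together with rules $o\leftarrow\neg a$ whose heads are never used. With one such rule, membership in the state is polynomial. With two, it is EXPTIME-complete. The cause is that irrelevant rules can make the ultimate state more precise, and we determine the limit of this effect.

In Section 5, we show that giving up precision does not help for disjunctive programs. With negation and one disjunctive fact, a single reduction works for all operators between the standard and the ultimate one. Proofs are given in Appendix A.

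## 2 Background and Preliminaries

We fix notation for logic programs (Sec. 2.1), approximation operators (Sec. 2.2) and states (Sec. 2.3).

### 2.1 Disjunctive Logic Programming

A *program* $\mathcal P$ is a finite set of propositional rules $\bigvee\Delta\leftarrow\phi$, where $\Delta$ is a non-empty set of atoms and $\phi$ is a conjunction of literals. It is *normal* if all heads are atoms, and *definite* if it is moreover free of negation. Its set of atoms is $\mathcal A_{\mathcal P}$, and its *size* $|\mathcal P|$ is the number of atom occurrences. An *interpretation* is a subset of $\mathcal A_{\mathcal P}$.

Let $HD_{\mathcal P}(z)$ be the set of heads of rules whose body is true in $z$. The immediate consequence operator is $IC_{\mathcal P}(z)=\mathrm{hit}(HD_{\mathcal P}(z))$, where
$$\mathrm{hit}(H)=\{w\subseteq\textstyle\bigcup H\mid w\cap\Delta\neq\emptyset\text{ for all }\Delta\in H\}.$$
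For a normal program, $IC_{\mathcal P}(z)$ has a single element, $T_{\mathcal P}(z)$.

For a set $S$ of interpretations, let $IC_{\mathcal P}[S]=\bigcup_{z\in S}IC_{\mathcal P}(z)$. We write ${\uparrow}S$ and ${\downarrow}S$ for the upward and downward closures of $S$ under $\subseteq$, and $\mathrm{conv}(S)={\uparrow}S\cap{\downarrow}S$. The set $S$ is *convex* if $S=\mathrm{conv}(S)$.

### 2.2 Non-deterministic approximation operators

A *non-deterministic approximation operator* (ndao) $\mathcal O$ for $IC_{\mathcal P}$ assigns non-empty sets $\mathcal O_l(x,y)$ and $\mathcal O_u(x,y)$ of interpretations to each pair $x\subseteq y$. Both equal $IC_{\mathcal P}(x)$ when $x=y$, and both ${\uparrow}\mathcal O_l(x,y)$ and ${\downarrow}\mathcal O_u(x,y)$ can only shrink when the interval $[x,y]$ shrinks.

An ndao $\mathcal O^*$ is *at least as precise* as $\mathcal O$, written $\mathcal O\preceq\mathcal O^*$, if $\mathcal O^*_l(x,y)\subseteq{\uparrow}\mathcal O_l(x,y)$ and $\mathcal O^*_u(x,y)\subseteq{\downarrow}\mathcal O_u(x,y)$ for all $x\subseteq y$. This is the pointwise version of the order $\preceq^A_i$ of Heyninck and Bogaerts (2023).

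Let $H(x,y)$ be the set of heads of rules whose positive body atoms are in $x$ and whose negated atoms are outside $y$. We use three ndaos from that paper:

| ndao | lower bounds | upper bounds |
|---|---|---|
| standard, $\mathcal{IC}_{\mathcal P}$ | $\mathrm{hit}(H(x,y))$ | $\mathrm{hit}(H(y,x))$ |
| $\mathcal{IC}^{\sf DMT}_{\mathcal P}$ | $\mathrm{hit}(\bigcap_{z\in[x,y]}HD_{\mathcal P}(z))$ | $\mathrm{hit}(\bigcup_{z\in[x,y]}HD_{\mathcal P}(z))$ |
| ultimate, $\mathcal{IC}^{\mathcal U}_{\mathcal P}$ | $\bigcup_{z\in[x,y]}IC_{\mathcal P}(z)$ | $\bigcup_{z\in[x,y]}IC_{\mathcal P}(z)$ |

Every ndao $\mathcal O$ for $IC_{\mathcal P}$ satisfies $\mathcal O\preceq\mathcal{IC}^{\mathcal U}_{\mathcal P}$ (Heyninck and Bogaerts 2023, Proposition 1). Also $\mathcal{IC}_{\mathcal P}\preceq\mathcal{IC}^{\sf DMT}_{\mathcal P}$, because $H\subseteq H'$ implies $\mathrm{hit}(H')\subseteq{\uparrow}\mathrm{hit}(H)$ and $\mathrm{hit}(H)\subseteq{\downarrow}\mathrm{hit}(H')$.

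### 2.3 Kripke-Kleene states

Heyninck et al. (2024) represent a state by a set $X$ of lower bounds and a set $Y$ of upper bounds, standing for the convex set ${\uparrow}X\cap{\downarrow}Y$. We work with the convex set directly. Like Heyninck and Bogaerts (2023), we apply ndaos to consistent pairs only. The consistent pairs in ${\uparrow}X\times{\downarrow}Y$ are exactly the pairs $x\subseteq y$ of members of this convex set.

**Definition 1.** Given an ndao $\mathcal O$ and a set $K$ of interpretations, let
$$\mathcal O'(K)={\uparrow}\bigcup\mathcal O_l(x,y)\ \cap\ {\downarrow}\bigcup\mathcal O_u(x,y),$$
where both unions range over $x,y\in K$ with $x\subseteq y$. The *stages* $K_0=\wp(\mathcal A_{\mathcal P})$ and $K_{k+1}=\mathcal O'(K_k)$ decrease, and their limit $\mathsf{KK}(\mathcal O)$ is the *Kripke-Kleene state*. The *ultimate state* of $\mathcal P$ is $\mathsf{KK}^{\mathcal U}(\mathcal P)=\mathsf{KK}(\mathcal{IC}^{\mathcal U}_{\mathcal P})$.

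We consider two problems, both with the program as part of the input. *Membership* asks whether a given interpretation is in the state. *Entailment* asks whether a given literal is true in all members of the state. The following facts are elementary.

**Proposition 1.** *Let $\mathcal P$ be a program with $n$ atoms.*

1. *If $\mathcal O\preceq\mathcal O^*$, then $\mathsf{KK}(\mathcal O^*)\subseteq\mathsf{KK}(\mathcal O)$.*
2. *The stages of the ultimate ndao satisfy $K_{k+1}=\mathrm{conv}(IC_{\mathcal P}[K_k])$. Hence the ultimate state $K$ satisfies $K=\mathrm{conv}(IC_{\mathcal P}[K])$ and contains every $S$ with $S\subseteq\mathrm{conv}(IC_{\mathcal P}[S])$.*
3. *For each of the three ndaos above, the state is computable in time $2^{O(n)}|\mathcal P|^{O(1)}$.*

**Example 1.** Take the atoms $p_0,\dots,p_{n-1}$, with $n\ge2$, and the rules
$$p_i\leftarrow p_i\wedge p_j\quad(j<i),\qquad p_i\leftarrow\neg p_0\wedge\dots\wedge\neg p_i\wedge p_j\quad(j>i).$$
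Reading interpretations as binary numbers, $T_{\mathcal P}(z)=\max(z-1,0)$. Initial segments of the numbers are downward closed and thus convex, so the ultimate stages are $K_k=\{0,\dots,2^n-1-k\}$ for $k<2^n$. The construction takes $2^n-1$ steps. This is the maximum possible, since stages are non-empty. A deterministic Kripke-Kleene construction takes at most $n$ steps.

## 3 Ultimate States with a Single Negation

Example 1 shows that the iteration can be slow. In this section, we show that every algorithm needs exponential time.

By Proposition 1, each member $z$ of the ultimate state $K$ of a normal program has two *witnesses* $z^-,z^+\in K$ with
$$T_{\mathcal P}(z^-)\subseteq z\subseteq T_{\mathcal P}(z^+).$$
Each witness needs witnesses of its own. We use the choice of a witness as an existential move in a game, and the need for two witnesses as a universal move.

### 3.1 Preliminaries on shift games

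**Definition 2.** A *shift game* of length $N$ has the *positions* $\sigma=\sigma_1\dots\sigma_N\in\{0,1\}^N$. Playing a bit $b$ leads to $\sigma\triangleright b=\sigma_2\dots\sigma_Nb$. A position is either *existential*, with a possibly empty set of legal bits, or *universal*, with both bits legal. These data depend only on the *pattern* $\sigma|_J$, for a set $J\subseteq\{2,\dots,N\}$ of *taps*, and are given by a table of patterns.

A set $V$ of positions is *safe* if each existential $\sigma\in V$ has a legal successor in $V$, and each universal $\sigma\in V$ has both successors in $V$. The union of all safe sets is denoted by $W$.

Thus $W$ is the set of positions from which the existential player can play forever. The next lemma puts alternating Turing machines into a form that our programs can use.

**Lemma 2.** *Let $Z$ be a language in $\mathrm{DTIME}(2^{O(k)})$. From a word $w$ of length $k$, one can compute in polynomial time a shift game of length $O(k)$ with $O(1)$ taps, and a position $\tau$, such that $w\in Z$ iff $\tau\in W$. Moreover:*

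- *(a) $\tau$ begins with $0$, is existential, and has both bits legal;*
- *(b) if $\sigma$ is reachable from $\tau$ by legal moves and has a legal successor that is universal, then $\sigma$ begins with $10$.*

Fix such a game. An atom $r_i^c$ will say that cell $i$ of a register contains the bit $c$. Let $\langle\sigma\rangle=\{r_i^{\sigma_i}\mid1\le i\le N\}$, read as a conjunction when it occurs in a body. An interpretation *holds* $\sigma$ if its atoms $r_i^c$ with $i\geq1$ are exactly those of $\langle\sigma\rangle$.

For a pattern $\pi$, let $[\pi]=\bigwedge_{j\in J}r_{j-1}^{\pi(j)}$. Using one further atom $s$, the *feedback bodies* are:

- $[\pi]\wedge r_N^1$, for universal $\pi$;
- $[\pi]\wedge r_N^b$, for existential $\pi$ and illegal $b$;
- $[\pi]\wedge s$, for existential $\pi$.

They contain no negation and have constant total size.

**Lemma 3.** *Let $z$ hold $\sigma\triangleright b$. If $\sigma$ is universal, then some feedback body is true in $z$ iff $b=1$. If $\sigma$ is existential, then some feedback body is true in $z$ iff $b$ is illegal or $s\in z$.*

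### 3.2 The lower bound

**Definition 3.** The program $\mathcal P_1$ has the following rules, for $c\in\{0,1\}$, $1\le i<N$ and all feedback bodies $\phi$:
$$r_1^1\leftarrow t,\qquad r_1^0\leftarrow\neg t,\qquad r_{i+1}^c\leftarrow r_i^c,$$
$$s\leftarrow\phi,\qquad t\leftarrow\phi,\qquad g\leftarrow s\wedge\langle\tau\rangle.$$

The program shifts the register to the right, so passing to a witness makes a move in the game. The atoms $s$ and $t$ have the same rules and agree in every immediate consequence. The convex closure, however, also has members that contain $t$ but not $s$. Such a member needs two different witnesses.

**Proposition 4.** *The following are equivalent: (i) $\tau\in W$; (ii) $\langle\tau\rangle\in\mathsf{KK}^{\mathcal U}(\mathcal P_1)$; (iii) some member of $\mathsf{KK}^{\mathcal U}(\mathcal P_1)$ contains $g$. Consequently, membership and entailment for the ultimate state are EXPTIME-complete, even for normal programs with one occurrence of negation.*

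Since $\mathcal P_1$ has size $O(N)$, the bound of Proposition 1 is optimal up to the constant in the exponent.

**Corollary 1.** *There is an $\varepsilon>0$ such that no deterministic algorithm decides membership or entailment for the ultimate state in time $O(2^{\varepsilon|\mathcal P|})$, even for normal programs with one occurrence of negation.*

Every atom of $\mathcal P_1$ is defined either by negation-free rules or by a single negative literal. Hence $\mathcal{IC}^{\sf DMT}_{\mathcal P_1}$ coincides with the standard operator, and its state is the interval given by Fitting's model. The jump from polynomial to exponential time is therefore due entirely to the non-deterministic ultimate operator.

## 4 Irrelevant Rules

The negation in $\mathcal P_1$ takes part in a recursion. We now show that the ultimate state is hard even when nothing depends on the atoms defined by negation.

**Definition 4.** An *observer* in a program is a rule $o\leftarrow\neg a$ whose head has no other occurrence in the program.

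Under a semantics that satisfies *relevance* (Dix 1995), an observer cannot affect the truth value of any other atom. The ultimate state does not satisfy this principle.

**Example 2.** Let $\mathcal P=\{p\leftarrow p;\ q\leftarrow p;\ g\leftarrow q\wedge\neg p\}$. Its ultimate state is $\{\emptyset,\{p\},\{q\},\{p,q\},\{g\}\}$, which leaves $g$ undecided. After adding $o\leftarrow\neg p$, we get $K_1=\{\{o\},\{o,g\},\{p,q\}\}$, and the state is $\{\{o\},\{p,q\}\}$. Now $\neg g$ is entailed. The observer makes two immediate consequences incomparable, so the convex closure no longer fills the gap between them.

The most precise ndao can thus be improved by enlarging the program. We can say exactly how far. Call $\mathcal Q\supseteq\mathcal P$ an *extension* of $\mathcal P$ if no atom of $\mathcal P$ occurs in a head of $\mathcal Q\setminus\mathcal P$. Let
$$\Omega(\mathcal P)=\bigcap_k IC_{\mathcal P}^k[\wp(\mathcal A_{\mathcal P})].$$
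For a normal program, this is the set of periodic points of $T_{\mathcal P}$, i.e. the union of the supported classes of Inoue and Sakama (2012).

**Proposition 5.** *For every extension $\mathcal Q$ of $\mathcal P$ and every ndao $\mathcal O$ for $IC_{\mathcal Q}$,*
$$\Omega(\mathcal P)\subseteq\{z\cap\mathcal A_{\mathcal P}\mid z\in\mathsf{KK}(\mathcal O)\}.$$
*Equality holds for the ultimate ndao of $\mathcal Q=\mathcal P\cup\{a^+\leftarrow a;\ a^-\leftarrow\neg a\mid a\in\mathcal A_{\mathcal P}\}$, where the atoms $a^+$ and $a^-$ are fresh. Membership in $\Omega(\mathcal P)$ is in PSPACE.*

So observing all atoms in this way gives a state that is at least as precise and can be decided in polynomial space. Hard instances arise when only some atoms are observed.

**Definition 5.** The program $\mathcal P_2$ has the following rules, for $c,d\in\{0,1\}$, $0\le i<N$ and all feedback bodies $\phi$:
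$$s\leftarrow s,\qquad r_{i+1}^c\leftarrow r_i^c,\qquad r_0^c\leftarrow r_0^0\wedge r_0^1,\qquad r_0^c\leftarrow r_0^d\wedge\phi,$$
$$o^0\leftarrow\neg r_0^0,\qquad o^1\leftarrow\neg r_0^1.$$

**Proposition 6.** *For the ultimate state:*

1. *Membership and entailment are decidable in polynomial time for definite programs extended with at most one observer.*
2. *Membership is EXPTIME-complete for definite programs extended with two observers. So is entailment, if one may also add a negation-free rule for a fresh query atom, whose body may use an observer's head.*

The programs in the second item are stratified, so stratification does not lower the complexity. The first item shows that neither the two observers here nor the one negation in Proposition 4 can be reduced further.

## 5 Application to Less Precise Operators

For normal programs, one can avoid these lower bounds by returning to the standard operator. We now show that this option disappears with the first disjunctive fact.

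**Definition 6.** Let $L=\{s,e,g\}\cup\{r_i^c\mid0\le i\le N,\ c\in\{0,1\}\}$. The program $\mathcal P_3$ has the following rules, for $c\in\{0,1\}$, all feedback bodies $\phi$ and all universal patterns $\pi$:
$$\begin{array}{ll}
r_0^0\vee r_0^1\leftarrow\ ,\qquad r_{i+1}^c\leftarrow r_i^c & (0\le i<N),\\
u\leftarrow s\wedge\neg e,\qquad u_i^c\leftarrow s\wedge\neg r_i^c & (1\le i\le N),\\
e\leftarrow e,\qquad e\leftarrow\phi,\qquad e\leftarrow[\pi]\wedge\neg u, & \\
e\leftarrow[\pi]\wedge\neg u_N^0,\qquad e\leftarrow[\pi]\wedge r_i^c\wedge\neg u_i^{1-c} & (1\le i<N),\\
g\leftarrow e,\qquad g\leftarrow r_i^{1-\tau_i} & (1\le i\le N),\\
a\leftarrow s & (a\in L).
\end{array}$$

The atom $e$ signals an error. Lower bounds carry a play of the game. At a universal position, the second successor is supplied by an upper bound, through the atoms $u$ and $u_i^c$.

**Proposition 7.** *Let $\mathcal O$ be any ndao for $IC_{\mathcal P_3}$ with $\mathcal{IC}_{\mathcal P_3}\preceq\mathcal O$. Then $\mathsf{KK}(\mathcal O)$ entails $g$ iff $\tau\notin W$. Moreover, there is an interpretation, computable in polynomial time and independent of $\mathcal O$, that is in $\mathsf{KK}(\mathcal O)$ iff $\tau\in W$.*

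**Corollary 2.** *Assign to each program any ndao that is at least as precise as the standard one. Then membership and entailment are EXPTIME-hard for normal programs extended with one disjunctive fact. For $\mathcal{IC}_{\mathcal P}$, $\mathcal{IC}^{\sf DMT}_{\mathcal P}$ and $\mathcal{IC}^{\mathcal U}_{\mathcal P}$, they are EXPTIME-complete.*

Some assumption on precision is needed. The trivial operator $\mathcal{IC}^{\sf GZ}_{\mathcal P}$ of Heyninck and Bogaerts (2023) returns the bounds $\emptyset$ and $\mathcal A_{\mathcal P}$ whenever $x\ne y$, so its state is the whole lattice.

## 6 Conclusion, in view of related work

We have shown that the ultimate Kripke-Kleene state is EXPTIME-complete, that one negation or two observers suffice for hardness, and that with disjunction no operator between the standard and the ultimate one avoids the bound. In contrast, the fixpoints, stable fixpoints and semi-equilibrium models of the three ndaos of Section 2.2 are defined by a fixed number of quantifiers over interpretations. Reasoning with them therefore lies in the polynomial hierarchy. Unless that hierarchy equals EXPTIME, the state is harder than the fixpoints it approximates. We have not treated the well-founded state or infinite programs.

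The closest complexity results we know concern deterministic ultimate operators, for logic programs (Denecker et al. 2002) and for abstract dialectical frameworks (Strass and Wallner 2015). They stay within the polynomial hierarchy. Heyninck (2024) applies the ultimate ndao to choice programs but does not study its states. Vanbesien et al. (2025) replace intervals by finer approximation spaces, such as certain convex sets, and remark that these tend to cost more. We know of no earlier exponential lower bound for Kripke-Kleene states.

Our reductions use established ideas. Shift games are a binary variant of two-player corridor tiling (Chlebus 1986), and their hardness comes from alternation (Chandra et al. 1981). The rules $a\leftarrow s$ in $\mathcal P_3$ adapt the saturation technique of Eiter and Gottlob (1995). What is new is the use of the convex closure, controlled by a single negation or by two irrelevant rules, to make universal moves.

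## Appendix A. Proofs of Results in the Paper

### Proof of Proposition 1

(1) Both state operators are monotone in $K$, and $(\mathcal O^*)'(K)\subseteq\mathcal O'(K)$. The claim follows by induction on the stages.

(2) Every stage is convex, so the union of the intervals $[x,y]$ with $x,y\in K_k$ is $K_k$. This gives the recurrence. If $S\subseteq\mathrm{conv}(IC_{\mathcal P}[S])$, then $S\subseteq K_k$ for all $k$, by induction.

(3) There are at most $2^n$ distinct stages and $3^n$ consistent pairs. Each set of bounds and each closure can be listed in time $2^{O(n)}|\mathcal P|^{O(1)}$. ∎

### Proof of Lemma 2

*A queue machine.* Every language in $\mathrm{DTIME}(2^{O(k)})$ is accepted by an alternating Turing machine in space $O(k)$ (Chandra et al. 1981). As usual, we assume that the machine has one tape, halts on every branch, and has two transitions in each non-halting configuration.

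Close the tape into a ring of $m+1=O(k)$ cells, with $m\ge4$, and mark the scanned cell. Hold one cell in the finite control and keep the other $m$ in a queue. A step removes the front cell, may rewrite it and the held cell, appends the held cell, and then holds the removed one. All pairs of adjacent cells thus come into view in turn. To simulate a transition, rotate until the marked cell is seen, choose the transition, and rotate until the cells it affects are in view. After acceptance, rotate forever.

This gives a finite set $Q$ of existential, universal and rejecting states, a finite alphabet $\Gamma$, and a function $\delta:Q\times\{0,1\}\times\Gamma\to Q\times\Gamma$, all depending only on $Z$. In a non-rejecting state, its owner chooses a bit. Then $\delta$ maps the state, this bit and the front symbol to the next state and the appended symbol. States without a real choice are existential and ignore the bit, and we start in such a state. Now $w\in Z$ iff the existential player can avoid rejecting states forever.

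*Encoding a run.* Record a run as triples $(q_t,\gamma_t,j_t)$ for $t\ge-1$. Here $q_m$ is the initial state, $\gamma_1\dots\gamma_m$ is the initial queue, and the remaining entries with $t<m$ are fixed arbitrarily. For $t\ge m$, the bit $j_t$ is chosen in $q_t$, and
$$(q_{t+1},\gamma_{t+1})=\delta(q_t,j_t,\gamma_{t+1-m}).$$
Write a triple $(q,\gamma,j)$ as the *block*
$$1110\,c_10\,c_20\cdots c_h0\,j0,$$
where $c_1\dots c_h$ is a fixed-length code of $(q,\gamma)$. Blocks have constant length $\ell=2h+6$. In a concatenation of blocks, $111$ occurs exactly at the beginnings of blocks.

Let $N=(m+2)\ell-5$. A position consists of the last $N$ bits written, and $\tau$ is the position just before $j_m$ is written. Whenever a bit $j_t$ is next, the position consists of the last $\ell-3$ bits of a block, then $m$ blocks, then the first $\ell-2$ bits of a block. It therefore begins with the $0$ of a prefix $1110$, and the position before it begins with $10$.

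*The game.* Let $J=\{2,\dots,3\ell\}\cup\{N-2\ell+1,\dots,N\}$. The last $2\ell$ bits reveal the last complete block and the number $i<\ell$ of bits written of the current block.

- If $i=\ell-2$, read the state from the current block. The position is universal if this state is universal. Otherwise it is existential, with no legal bit if the state is rejecting and two legal bits if not.
- If $i=\ell-1$, the position is existential and only $0$ is legal.
- If $i<\ell-2$, let the current block have number $t+1>m$. Block $t+1-m$ occupies the places $2\ell-4-i,\dots,3\ell-5-i$, which are taps. So the taps determine $(q_{t+1},\gamma_{t+1})$, and hence the next bit. The position is existential, with only this bit legal.

Patterns for which this decoding fails are existential without legal bits. Plays from $\tau$ correspond to runs, with the same choices for both players, so $w\in Z$ iff $\tau\in W$. Properties (a) and (b) follow from the choice of the initial state and from the alignment noted above. ∎

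### Proof of Lemma 3

For $2\le j\le N$, bit $j-1$ of $\sigma\triangleright b$ is $\sigma_j$. So $[\pi]$ is true in $z$ iff $\pi=\sigma|_J$. Also, $r_N^c\in z$ iff $c=b$. The claim now follows from the list of feedback bodies. ∎

### Conventions for the reductions

By padding, $\mathrm{DTIME}(2^{O(k)})$ contains an EXPTIME-complete language, and EXPTIME is closed under complement. For hardness it thus suffices to reduce from $\tau\in W$ or from $\tau\notin W$. All upper bounds of EXPTIME come from Proposition 1(3).

For each $\sigma\in W$ we fix successors $\sigma^-,\sigma^+\in W$. If $\sigma$ is universal, they are $\sigma\triangleright0$ and $\sigma\triangleright1$. If $\sigma$ is existential, both are the same legal successor in $W$. Lemma 3 gives:

(∗) If $z$ holds $\sigma^-$ and $s\notin z$, then no feedback body is true in $z$. If $z$ holds $\sigma^+$ and $s\in z$, then some feedback body is true in $z$.

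### Proof of Proposition 4

Write $T=T_{\mathcal P_1}$ and $K=\mathsf{KK}^{\mathcal U}(\mathcal P_1)$.

*(i) implies (ii) and (iii).* Let
$$S=\{\langle\sigma\rangle\cup v\mid\sigma\in W,\ v\subseteq\{s,t\}\}.$$
Given $\sigma\in W$, let $v=\{t\}$ if $\sigma_1=1$, and $v=\emptyset$ otherwise. By (∗),
$$T(\langle\sigma^-\rangle\cup v)=\langle\sigma\rangle,\qquad T(\langle\sigma^+\rangle\cup v\cup\{s\})\supseteq\langle\sigma\rangle\cup\{s,t\}.$$
Both arguments are in $S$. Hence $S\subseteq\mathrm{conv}(T[S])$, and so $S\subseteq K$. If $\tau\in W$, then $\langle\tau\rangle\in K$ and $g\in T(\langle\tau\rangle\cup\{s\})\in K$.

*Each of (ii) and (iii) implies (i).* Fix witnesses $z^-,z^+$ for each $z\in K$. We first show, by induction on $i$, that every $z\in K$ contains exactly one of $r_i^0,r_i^1$. Each of $T(z^-)$ and $T(z^+)$ contains exactly one of them: for $i=1$ by the first two rules, and for $i>1$ by the induction hypothesis for $z^\pm$. Since $T(z^-)\subseteq z\subseteq T(z^+)$, all three sets contain the same one.

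Thus every $z\in K$ holds some position $\sigma$. Its witnesses hold positions $\sigma\triangleright b^-$ and $\sigma\triangleright b^+$, and each of them contains $t$ iff $\sigma_1=1$.

Call $z\in K$ *good* if its position is reachable from $\tau$, $\{s,t\}\not\subseteq z$, and $t\in z$ whenever its position is universal. We show that the positions of good members form a safe set. Let $z$ be good and hold $\sigma$. As $\{s,t\}\not\subseteq T(z^-)$, no feedback body is true in $z^-$.

- Suppose that $\sigma$ is existential. By Lemma 3, $b^-$ is legal and $s\notin z^-$. If $\sigma\triangleright b^-$ is universal, then $\sigma_1=1$ by (b), so $t\in z^-$. Hence $z^-$ is good.
- Suppose that $\sigma$ is universal. By Lemma 3, $b^-=0$. As $t\in z\subseteq T(z^+)$, some feedback body is true in $z^+$, so $b^+=1$. Since $\sigma\ne\tau$, it has a reachable predecessor, which begins with $10$ by (b). So $\sigma_1=0$. Therefore neither witness contains $t$ and, by (b) again, neither successor of $\sigma$ is universal. Both witnesses are good.

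Finally, (ii) and (iii) each give a member $z\in K$ that holds $\tau$. For (iii), take the upper witness of a member containing $g$. By (a) and (b), $z^-$ lacks $t$ and holds a legal, existential successor of $\tau$. So $z^-$ is good, this successor is in $W$, and $\tau\in W$. ∎

### Proof of Corollary 1

By the time hierarchy theorem, some language $Z$ is in $\mathrm{DTIME}(4^k)$ but not in $\mathrm{DTIME}(2^k)$. For this $Z$, the program $\mathcal P_1$ is computable in polynomial time and has size at most $Ck$, for a constant $C$ and all $k\ge1$. An algorithm with $\varepsilon=1/(2C)$ would decide $Z$ in time $O(2^{k/2})$. ∎

### Proof of Proposition 5

Let $A=\mathcal A_{\mathcal P}$. The new heads are disjoint from $A$, so
$$\{w\cap A\mid w\in IC_{\mathcal Q}(z)\}=IC_{\mathcal P}(z\cap A).$$
The pairs $(z,z)$ show that $\mathcal O'(K)\supseteq IC_{\mathcal Q}[K]$. By induction, the restriction of the $k$-th stage to $A$ contains $IC^k_{\mathcal P}[\wp(A)]$. Both sequences become constant, which proves the inclusion.

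For the particular $\mathcal Q$, let $c(z)=\{a^+\mid a\in A\cap z\}\cup\{a^-\mid a\in A\setminus z\}$. Then
$$IC_{\mathcal Q}(z)=\{w\cup c(z)\mid w\in IC_{\mathcal P}(z\cap A)\}.$$
Each of these sets is convex, and members of two of them are incomparable when the arguments differ on $A$. So $IC_{\mathcal Q}[K]$ is always convex, and the induction above gives equality.

Finally, $z\in\Omega(\mathcal P)$ iff some sequence of $2^{|A|}$ immediate consequence steps ends in $z$. Such a sequence can be guessed step by step in polynomial space, and $\mathrm{NPSPACE}=\mathrm{PSPACE}$. ∎

### Proof of Proposition 6

Write $T$ for the consequence operator of the program under consideration, and $K$ for its ultimate state.

**Item 1.** Let $A$ be the set of all atoms except the observer's head. Let $F$ be the monotone operator of the definite part on $\wp(A)$, with least and greatest fixpoints $\mu$ and $\nu$. Without an observer, the stages are $[F^k(\emptyset),F^k(A)]$, so $K=[\mu,\nu]$.

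Now let the observer be $o\leftarrow\neg a$. Put
$$D=\{z\subseteq A\mid z\cup\{o\}\in K\},\qquad E=\{z\subseteq A\mid z\in K\},\qquad M=D\cup E.$$
Induction on the stages gives $M\subseteq[\mu,\nu]$. Both $\mu$ and $\nu$ extend to fixpoints of $T$, so they are in $M$. The equation $K=\mathrm{conv}(T[K])$ therefore reads
$$D={\uparrow}\{\mu\}\cap{\downarrow}\{F(z)\mid z\in M,\ a\notin z\},\qquad E={\downarrow}\{\nu\}\cap{\uparrow}\{F(z)\mid z\in M,\ a\in z\}.$$
If $a\in\mu$ or $a\notin\nu$, one of these sets is empty and the other is $[\mu,\nu]$. So assume $a\in\nu\setminus\mu$. Let $\nu_0$ be the greatest fixpoint of $z\mapsto F(z\setminus\{a\})$, and $\mu_1$ the least fixpoint of $z\mapsto F(z\cup\{a\})$. Then $\mu\subseteq\nu_0$ and $\mu_1\subseteq\nu$.

If $\nu\setminus\{a\}\in M$, then $D=[\mu,F(\nu\setminus\{a\})]$. Otherwise, every member of $E$ contains $a$, because $E$ is upward closed within $[\mu,\nu]$. Then $v=\bigcup D$ satisfies $v\subseteq F(v\setminus\{a\})$, so $D\subseteq[\mu,\nu_0]$. Conversely, the interval $[\mu\cup\{o\},\nu_0\cup\{o\}]$ lies in $K$, because its endpoints are the images of its members $\mu\cup\{o\}$ and $(\nu_0\setminus\{a\})\cup\{o\}$. So in this case $D=[\mu,\nu_0]$. Dually, $E$ is $[F(\mu\cup\{a\}),\nu]$ or $[\mu_1,\nu]$.

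Hence $K$ is one of four candidates, each a union of two intervals with endpoints computable in polynomial time. Splitting a candidate $C$ on the value of $a$ gives at most four intervals, on each of which $T$ is monotone. So $\mathrm{conv}(T[C])$ is the convex closure of at most eight known points, and $C\subseteq\mathrm{conv}(T[C])$ can be tested on the four endpoints of $C$. By Proposition 1(2), $K$ is the union of the candidates that pass. Both problems can be read off from this union.

**Item 2.** We show that $\langle\tau\rangle\cup\{o^1\}\in K$ iff $\tau\in W$. The argument applies both to $\mathcal P_2$ and to $\mathcal P_2$ with the additional rule $g\leftarrow s\wedge o^1\wedge\langle\tau\rangle$.

For $\sigma\in W$ and $d\in\{0,1\}$, let
$$z(d,\sigma)=\{r_0^d,o^{1-\sigma_1}\}\cup\langle\sigma\rangle.$$
Let $S$ consist of these sets, with and without $s$. By (∗),
$$T(z(\sigma_1,\sigma^-))=\langle\sigma\rangle\cup\{o^{1-\sigma_1}\},$$
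$$T(z(\sigma_1,\sigma^+)\cup\{s\})\supseteq\langle\sigma\rangle\cup\{o^{1-\sigma_1},r_0^0,r_0^1,s\}.$$
So $S\subseteq K$, and hence $T[S]\subseteq K$. If $\tau\in W$, the first equation gives $\langle\tau\rangle\cup\{o^1\}\in K$. With the additional rule, moreover, $g\in T(z(0,\tau)\cup\{s\})\in K$.

For the converse, call $z\in K$ *proper* if it contains exactly one of $r_0^0,r_0^1$. The witnesses of any member agree on these two atoms. Indeed, as $T(z^-)\subseteq T(z^+)$, the rule for $r_1^c$ shows that $r_0^c\in z^-$ implies $r_0^c\in z^+$, and the rule for $o^c$ shows the converse.

Let $z$ be proper. If its witnesses contained both atoms, so would $T(z^-)\subseteq z$. If they contained neither, then neither would $T(z^+)\supseteq z$. So its witnesses are proper. By induction on the cells, as for Proposition 4, each proper $z$ holds a position $\sigma$, and its witnesses hold positions $\sigma\triangleright b^\pm$.

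No feedback body is true in $z^-$, since otherwise $z$ would contain both $r_0^0$ and $r_0^1$. Some feedback body is true in $z^+$, since otherwise $z$ would contain neither. By Lemma 3, $b^-$ is legal if $\sigma$ is existential, and $(b^-,b^+)=(0,1)$ if $\sigma$ is universal. So the positions of proper members form a safe set.

Now suppose that some $z\in K$ includes $\langle\tau\rangle\cup\{o^1\}$. As $\tau_1=0$, the witness $z^+$ contains $r_0^0$, and as $o^1\in z$, it lacks $r_0^1$. So $z^+$ is proper. By the shift rules, it holds a successor of $\tau$. This successor is in $W$, so $\tau\in W$ by (a). Finally, if a member of $K$ contains $g$, its upper witness includes $\langle\tau\rangle\cup\{o^1\}$, so again $\tau\in W$. ∎

### Proof of Proposition 7 and Corollary 2

For a bit $d$ and positions $\sigma,\rho$, let
$$z(d,\sigma,\rho)=\{r_0^d,g,u\}\cup\langle\sigma\rangle\cup\{u_i^{1-\rho_i}\mid1\le i\le N\}.$$
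The interpretation in the statement is $z_\tau=z(0,\tau,\tau)$. By Proposition 1(1),
$$\mathsf{KK}^{\mathcal U}(\mathcal P_3)\subseteq\mathsf{KK}(\mathcal O)\subseteq\mathsf{KK}(\mathcal{IC}_{\mathcal P_3}).$$
It thus suffices to prove the following two claims.

*Claim 1. If $\tau\in W$, then the ultimate state contains $z_\tau$ and a member without $g$.*

Let $S$ consist of the sets $z(d,\sigma,\rho)$ with $\sigma,\rho\in W$, with and without $s$. Take a member $z$ with parameters $d,\sigma,\rho$, and consider $x=z(\sigma_1,\sigma^-,\sigma^+)\in S$.

No rule for $e$ has a true body in $x$. Indeed, $e\notin x$, and the feedback bodies are false by (∗). The remaining rules can apply only if $\sigma$ is universal. In that case $x$ contains $u$ and $u_N^0$. It also contains $u_i^{1-c}$ whenever it contains $r_i^c$ with $1\le i<N$, because $\sigma^-$ and $\sigma^+$ differ only in their last bit. As $s\notin x$, it follows that some member of $IC_{\mathcal P_3}(x)$ is included in $\{r_0^d,g\}\cup\langle\sigma\rangle\subseteq z$.

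On the other hand, $z(0,\rho,\rho)\cup\{s\}\in S$ has the immediate consequence
$$L\cup\{u\}\cup\{u_i^{1-\rho_i}\mid1\le i\le N\}\supseteq z.$$
So $S$ is contained in the ultimate state. If $\tau\in W$, then $z_\tau\in S$. The immediate consequences of $z_\tau$ are in the state as well, and they lack $g$.

*Claim 2. If $K=\mathsf{KK}(\mathcal{IC}_{\mathcal P_3})$ contains $z_\tau$ or a member without $g$, then $\tau\in W$.*

Each $z\in K$ includes a standard lower bound of some pair $x\subseteq y$ in $K$. In turn, $y$ is included in a standard upper bound of some pair $x'\subseteq y'$ in $K$. Fix such pairs, and put $\alpha(z)=x$ and $\beta(z)=x'$. By the definition of the standard operator:

- $z$ contains $r_0^c$ for some $c$, which we fix and call $\mathrm{bit}(z)$;
- $z$ contains the head of each normal rule whose positive body atoms are in $\alpha(z)$ and whose negated atoms are outside $y$;
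- $e\in\beta(z)$ implies $u\notin y$, and $r_i^c\in\beta(z)$ implies $u_i^c\notin y$ for $1\le i\le N$.

Define the position $\mathrm{pos}(z)$ by $\mathrm{pos}(z)_i=\mathrm{bit}(\alpha^i(z))$. Induction on $i$ with the shift rules gives $\langle\mathrm{pos}(z)\rangle\subseteq z$ for all $z\in K$. By definition, $\mathrm{pos}(\alpha(z))=\mathrm{pos}(z)\triangleright b$ for some bit $b$.

We show that $\{\mathrm{pos}(z)\mid z\in K,\ e\notin z\}$ is safe. Let $e\notin z$ and $\sigma=\mathrm{pos}(z)$. Then $e\notin\alpha(z)$, and no feedback body is true in $\alpha(z)$. These bodies are free of negation, so none is true in the subset $\langle\sigma\triangleright b\rangle$ either. By Lemma 3, $b$ is legal, and $b=0$ if $\sigma$ is universal. This settles the existential case.

If $\sigma$ is universal, then $[\sigma|_J]$ is true in $\alpha(z)$. As $e\notin z$, the set $y$ must contain $u$, $u_N^0$, and $u_i^{1-\sigma_{i+1}}$ for all $1\le i<N$. So $\beta(z)$ lacks $e$, $r_N^0$, and all these $r_i^{1-\sigma_{i+1}}$. Since $\langle\mathrm{pos}(\beta(z))\rangle\subseteq\beta(z)$, we get $\mathrm{pos}(\beta(z))=\sigma\triangleright1$. Both successors of $\sigma$ are therefore in the set, which is thus safe.

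If $z_\tau\in K$, then $e\notin z_\tau$ and $\mathrm{pos}(z_\tau)=\tau$, so $\tau\in W$. If $z\in K$ lacks $g$, then $\alpha(z)$ lacks $e$ and all $r_i^{1-\tau_i}$. So $\mathrm{pos}(\alpha(z))=\tau$, and again $\tau\in W$.

Corollary 2 follows, since $\mathcal P_3$ is computable in polynomial time and its only non-normal rule is the fact $r_0^0\vee r_0^1\leftarrow$. ∎
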